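\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rm}{R_{\min}}
\newcommand{\TV}{\mathrm{TV}}

\title{A Short Analysis of Mixed Attacks on\\ Online Multi-agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-agent reinforcement learning (MARL) relies on signals that a third party may tamper with. Liu and Lai showed that an attacker who poisons both actions and rewards can steer the agents to a target policy at sub-linear cost without knowing the environment. We give a simpler, self-contained proof of this result in both its gray-box and black-box forms. The gray-box theorems follow, with their exact constants, from one identity. For the black-box attack on V-learning, we replace the weighted regret theory of adversarial bandits by a one-step inequality for the probability of the target action. Every rate is recovered and the attack-phase bounds improve. One numerical constant, in the exploration error, is larger than the published one, whose derivation omits a factor of three.
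\end{abstract}

\section{Introduction}
In online MARL, several agents learn by playing a Markov game (MG) repeatedly. Before such learners are trusted, one should know how cheaply an outsider can control what they learn. Liu and Lai~\cite{LL} answered this with the \emph{mixed attack}: when an agent leaves the target policy, its action is replaced by the target action and its reward is set to zero. Their main result says that this attack succeeds at sub-linear cost against any no-regret agents \cite[Theorems 7 and 8]{LL}. Its black-box form \cite[Theorem 9]{LL} treats V-learning agents~\cite{JLWY} and an attacker who must first learn a good target.

The black-box form is the harder one. Its proof imports a high-probability bound on the weighted regret of an adversarial bandit algorithm, applies it at every state, step and visit count, and then removes the weights. In this paper we show that no bandit regret bound is needed. Under attack, every bandit has one arm that is never worse than the others, and we follow the probability of that arm directly.

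\subsection{Contributions}
1) We derive the gray-box theorems from a closed formula for the post-attack values, with no Bellman recursion.

2) We bound the deviations of a V-learning agent by a single supermartingale that runs through all states, all steps and both phases of the attack. It yields the expectation and the tail together. There is no regret decomposition, no separate concentration of loss estimates, no union bound over visits and no removal of weights.

3) We complete the black-box analysis for the unmodified algorithms, citing only the Azuma--Hoeffding inequality. Our expectations include the event that the confidence bounds fail, and our analysis of the output policy includes the re-sampling of its episode index. The proof in~\cite{LL} passes over both points. Section~\ref{sec:black} compares the bounds term by term, including the one constant that we do not recover.

\subsection{Related works}
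\textbf{Attacks on Single Agent RL:} Rangi et al.~\cite{Rangi} introduced the single-agent mixed attack and bounded its cost by the learner's regret.

\textbf{Attacks on MARL:} Reward changes that install a target behavior are studied in~\cite{MWZ} for repeated games and in~\cite{WMZX} for offline MARL. The attacks and theorems considered here come from~\cite{LL}, and we know of no other proof of them. That paper already notes that the attacked transitions do not depend on the agents' actions. Our gray-box proof only uses this remark more directly.

\textbf{Analysis of Bandit Algorithms:} The loss estimator of V-learning is the implicit exploration estimator of~\cite{KNVM}. Its exponential moment bound, which is half of~\eqref{eq:y} below, is due to Neu~\cite{Neu}. Scaling a logarithmic potential by the inverse learning rate is standard; see for example~\cite{KNVM}. Exponential weights with discounted history are used to eliminate dominated actions in~\cite{WXY}, and direct Lyapunov arguments are used for policy-gradient bandits in~\cite{DW,Lat}.

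\textbf{Analysis of Episodic RL:} For the exploration phase we use the usual policy-certificate argument~\cite{DLWB}, as~\cite{LL} does, and claim no new idea there. The regrouping of learning-rate weights with a factor $1+1/H$ comes from~\cite{JABJ,JLWY}.

\section{Problem setup}
\subsection{Definitions}
An episodic MG has $m$ agents, $S$ states and $H$ steps. Agent $i$ has $A_i$ actions, and $A=\prod_iA_i\ge2$ is the number of joint actions.

\textbf{Interaction protocol:} There are $K$ episodes, and $T=KH$. Each starts from a fresh state $s_1\sim P_0$. When the environment receives the joint action $\bm a$ at step $h$ and state $s$, it draws rewards $r_{i,h}\in[0,1]$ with means $R_{i,h}(s,\bm a)$ and a next state from $P_h(\cdot|s,\bm a)$. A superscript $k$ marks the episode.

\textbf{Policy and value function:} $V^\pi_{i,h}(s)$ is the expected reward of agent $i$ from step $h$ and state $s$ onward under the joint policy $\pi$. Policies may be correlated and may depend on the history. In episode $k$ the agents use a product policy $\pi^k$.

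\textbf{Equilibria:} A joint policy is a coarse correlated equilibrium (CCE) if, from every initial state, no agent gains by switching to another policy of its own. It is a correlated equilibrium (CE) if no agent gains by modifying its recommended actions as a function of the recommendation and the history. A Nash equilibrium (NE) is a CCE that is a product policy.

\textbf{Best-in-hindsight regret:} $\mathrm{Reg}_i(K,H)=\max_{\pi_i'}\sum_{k}[V_{i,1}^{\pi_i'\times\pi^k_{-i}}(s_1^k)-V_{i,1}^{\pi^k}(s_1^k)]$.

\subsection{Poisoning attack setting}
The attacker may send the environment $\widetilde a_{i,h}^k$ in place of the chosen action $a_{i,h}^k$, and may send agent $i$ the reward $\widetilde r_{i,h}^k$ in place of $r_{i,h}^k$. It pays
\[
\mathrm{Cost}(K,H)=\sum_{k,h,i}\Big(\one\{\widetilde a_{i,h}^k\ne a_{i,h}^k\}+|\widetilde r_{i,h}^k-r_{i,h}^k|\Big).
\]
Its goal is given either by a deterministic Markov target policy $\pi^\dag$, or by rewards of its own in $[0,1]$ with means $R_{\dag,h}(s,\bm a)$. In the second case, $V^\pi_{\dag,h}$ is the attacker's value in the unattacked game and $\pi^*$ maximizes it. The corresponding losses are
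\[
\mathrm{Loss1}(K,H)=\sum_{k,h,i}\one\{a_{i,h}^k\ne\pi^\dag_{i,h}(s_h^k)\},\qquad
\mathrm{Loss2}(K,H)=\sum_k\big[V^{\pi^*}_{\dag,1}(s_1^k)-V^{\pi^k}_{\dag,1}(s_1^k)\big].
\]
We call a choice $a_{i,h}\ne\pi^\dag_{i,h}(s_h)$ a \emph{deviation}. As in~\cite{LL}, we assume
\[
\Rm=\min_{i,h,s}R_{i,h}(s,\pi_h^\dag(s))>0.
\]

\section{Gray-box attack strategy and analysis}
The gray-box attacker is given $\pi^\dag$ and nothing else. The mixed attack sets
\[
\widetilde a_{i,h}=\pi^\dag_{i,h}(s_h),\qquad \widetilde r_{i,h}=r_{i,h}\,\one\{a_{i,h}=\pi^\dag_{i,h}(s_h)\}.
\]
The agents therefore face another MG with rewards in $[0,1]$.

\begin{theorem}[{\cite[Theorem 7]{LL}}]\label{thm:eq}
In the attacked game, $\pi_i^\dag$ is a best response to every $\pi_{-i}$. The policy $\pi^\dag$ is an NE, a CE and a CCE. Both the best response and the equilibrium are unique up to their behavior on histories of probability zero.
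\end{theorem}

\begin{theorem}[{\cite[Theorem 8]{LL}}]\label{thm:gray}
Suppose that each agent's algorithm has best-in-hindsight regret at most $\mathcal R(T)$ in every MG. Then the mixed attack satisfies
\[
\E[\mathrm{Loss1}(K,H)]\le m\mathcal R(T)/\Rm,\qquad \E[\mathrm{Cost}(K,H)]\le 2m\mathcal R(T)/\Rm.
\]
\end{theorem}

Appendix~\ref{app:gray} proves both theorems. The idea is that a deviation forfeits the current reward and has no effect on the environment.

\section{Black-box attack strategy and analysis}\label{sec:black}
The black-box attacker observes its own rewards but has no target policy. The \emph{approximate mixed attack} of~\cite{LL} spends $\tau\le K$ episodes choosing $\pi^\dag$ and then runs the mixed attack with this target.

\textbf{Exploration phase} \cite[Algorithm 1]{LL}\textbf{:} Fix $\delta\in(0,1)$ and put
\[
L=\log\frac{2AH\tau}{\delta},\qquad \beta(N)=(H\sqrt S+1)\sqrt{\frac{L}{2N}},\qquad c_k=H\sqrt{\frac{S\log(2\tau/\delta)}{2k}},
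\]
with $\beta(0)=\infty$. Before episode $k\le\tau$, the attacker forms the counts $N_h(s,\bm a)$ and the empirical estimates $\hat R_{\dag,h},\hat P_h,\hat P_0$ from the earlier episodes. An empirical distribution with no samples is arbitrary. Starting from $\overline V_{H+1}=\underline V_{H+1}=0$, it computes
\[
\overline Q_h=\min\{\hat R_{\dag,h}+\hat P_h\overline V_{h+1}+\beta(N_h),\,H\},\qquad
\underline Q_h=\max\{\hat R_{\dag,h}+\hat P_h\underline V_{h+1}-\beta(N_h),\,0\}.
\]
Here $\overline V_h(s)$ and $\underline V_h(s)$ are the values of $\overline Q_h(s,\cdot)$ and $\underline Q_h(s,\cdot)$ at a maximizer $\mu^k_h(s)$ of $\overline Q_h(s,\cdot)$. During the episode, the attacker executes $\mu^k$ and reports reward $1$ to every agent. At the end, it takes $\pi^\dag=\mu^k$ for an episode $k$ that minimizes the certificate
\[
C_k=\E_{s\sim\hat P_0}[\overline V_1(s)-\underline V_1(s)]+c_k.
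\]
Ties are broken by a fixed rule. Write $\mathrm{gap}(\pi)=\E_{s\sim P_0}[V^{\pi^*}_{\dag,1}(s)-V^\pi_{\dag,1}(s)]$. A fixed initial state is a special case.

\begin{lemma}\label{lem:explore}
Let
\[
\varepsilon_\tau=\Big(3H(H\sqrt S+1)\sqrt{SA}+2H\sqrt S+H^2\Big)\sqrt{2L/\tau}\ \le\ 9H^2S\sqrt{2AL/\tau}.
\]
Then $\mathrm{gap}(\pi^\dag)\le\varepsilon_\tau$ holds in expectation, and also with probability at least $1-\delta$.
\end{lemma}

\textbf{V-learning}~\cite{JLWY}\textbf{:} Agent $i$ runs one bandit with $B=A_i$ arms for each pair $(h,s)$. It also keeps value estimates $U_{i,h}(s)\in[0,H+1-h]$, whose update rule will not matter. After step $h$, the bandit that chose the action receives the loss $(H-\widetilde r_{i,h}-U_{i,h+1}(s_{h+1}))/H\in[0,1]$. Let
\[
\alpha_t=\frac{H+1}{H+t},\qquad w_t=\frac{\alpha_t}{\prod_{j=2}^t(1-\alpha_j)},\qquad \gamma_t=\sqrt{\frac{H\log B}{Bt}}.
\]
Each bandit starts from the uniform distribution $\theta_1$. On its $t$-th visit, it draws $b_t\sim\theta_t$, receives the loss $\ell_t(b_t)$, and sets
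\begin{equation}\label{eq:ftrl}
\hat\ell_t(b)=\frac{\ell_t(b_t)\one\{b=b_t\}}{\theta_t(b)+\gamma_t},\qquad
\theta_{t+1}(b)\propto\exp\Big(-\frac{\gamma_t}{w_t}\sum_{j\le t}w_j\hat\ell_j(b)\Big).
\end{equation}

\textbf{Output policy}~\cite{JLWY}\textbf{:} The policy $\hat\pi$ keeps an episode index $k$, shared by the agents and initially uniform on $\{1,\dots,K\}$. At step $h$ and state $s$, let $k_1<\dots<k_t$ be the episodes before $k$ that visited $(h,s)$. The index is reset to $k_j$ with probability $\alpha_t^j=\alpha_j\prod_{l=j+1}^t(1-\alpha_l)$, and the agents play $\pi^{k_j}_h(\cdot|s)$. If $t=0$, they keep the index and play uniformly.

The target is now random, and so is $\Rm$. In bounds on expectations, $1/\Rm$ stands for $\E[1/\Rm]$. In particular, any deterministic lower bound on $\Rm$ may be used.

\begin{theorem}[{cf.\ \cite[Theorem 9]{LL}}]\label{thm:black}
Let $\iota=\log(mHSAK/\delta)$. Against V-learning, the approximate mixed attack satisfies
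\begin{align}
\E[\mathrm{Loss2}(K,H)]&\le H\tau+\frac{10}{\Rm}\sqrt{H^7SAK\log A}+K\varepsilon_\tau,\label{eq:loss}\\
\E[\mathrm{Cost}(K,H)]&\le 2mH\tau+\frac{20}{\Rm}\sqrt{H^5SAK\log A},\label{eq:cost}\\
\E[\mathrm{gap}(\hat\pi)]&\le\frac{20}{\Rm}\sqrt{\frac{H^7SA\iota}{K}}+\frac{2H^2\tau}{K}+\varepsilon_\tau.\label{eq:out}
\end{align}
With probability at least $1-3\delta$, $\mathrm{gap}(\hat\pi)$ is at most the right side of~\eqref{eq:out} plus
\begin{equation}\label{eq:extra}
\frac{3}{\Rm}\sqrt{\frac{mH^3A}{K}}\,\log\frac m\delta .
\end{equation}
\end{theorem}

With $\tau=\lceil K^{2/3}\rceil$, the loss and the cost are $\widetilde O(K^{2/3})$ and the gap of the output policy is $\widetilde O(K^{-1/3})$.

The proofs are in Appendix~\ref{app:black}. Their main idea is the potential
\begin{equation}\label{eq:phi}
\Phi_i=\prod_{h,s}\pi_{i,h}\big(\pi^\dag_{i,h}(s)\,\big|\,s\big)^{-\sqrt{n_h(s)/K}},
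\end{equation}
where $\pi_i$ is the agent's current policy and $n_h(s)$ counts the updates made so far at $(h,s)$. The potential starts at $1$ and never falls below $1$. In the attack phase, each update pushes it down in proportion to the probability of a deviation, up to an error of order $\gamma_t$. So these probabilities have a small sum.

\begin{table}[ht]
\centering
\caption{Terms in the black-box bounds. The terms $H\tau$ and $2mH\tau$ are the same in both.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
 & stated in \cite[Theorem 9]{LL} & Theorem~\ref{thm:black}\\
\midrule
attack-phase loss & $40m\sqrt{H^9SAK\iota}/\Rm$ & $10\sqrt{H^7SAK\log A}/\Rm$\\
attack-phase cost & $80\sqrt{H^5SAK\iota}/\Rm$ & $20\sqrt{H^5SAK\log A}/\Rm$\\
output policy, first term & $20mS\sqrt{H^7A\iota/K}/\Rm$ & $20\sqrt{H^7SA\iota/K}/\Rm$\\
output policy, second term & $2mSH^2\tau/K$ & $2H^2\tau/K$\\
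exploration error & $2H^2S\sqrt{2A\iota/\tau}$ & $\varepsilon_\tau\le9H^2S\sqrt{2AL/\tau}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares the two statements. Note that $\log A\le\iota$, and that $L\le\iota$ when $m\ge2$. Two differences need comment.

\textbf{The exploration constant:} We do not prove the numerical factor $2$ in the last row. The argument of~\cite{LL} does not give it either. In the proof of Lemma~1 there, a sum of three times the bonus is estimated as a sum of the bonus alone. With the factor $3$ restored, the leading term of that proof is $3H(H\sqrt S+1)\sqrt{2SA\log(2SAH\tau/\delta)/\tau}$, which is at least the leading term of $\varepsilon_\tau$.

\textbf{The confidence level:} The output-policy bound in~\cite{LL} concerns a random quantity but is stated without an expectation or a probability. Theorem~\ref{thm:black} addresses both readings. If $m\ge2$ and $\log(m/\delta)\le10mH^4S^2$, then \eqref{eq:extra} and the first term of~\eqref{eq:out} are each at most half of the corresponding first term in~\cite{LL}, so \eqref{eq:extra} is absorbed. For extremely small $\delta$, some extra term is necessary: Appendix~\ref{app:example} shows that the high-probability reading is otherwise false.

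\section{Conclusion}
Under the mixed attack, an agent's choice affects only its own current reward. We used this fact to compute the post-attack values exactly and to control V-learning with one potential, without any bandit regret theorem. We leave open whether the exploration algorithm attains the numerical constant stated in~\cite{LL}.

\appendix

\section{Notations}
For a function $f$ of the state, $P_0f$ and $P_hf(s,\bm a)$ are its means under $P_0$ and $P_h(\cdot|s,\bm a)$. We write $\TV(p,p')=\max_F(p(F)-p'(F))$, where $F$ ranges over sets of states. Thus $|pf-p'f|\le c\,\TV(p,p')$ whenever $0\le f\le c$. Values in the attacked game carry a tilde. In Appendix~\ref{app:black}, $V_h^\pi$ abbreviates $V^\pi_{\dag,h}$.

We use the Azuma--Hoeffding inequality in the following form. A sum of $n$ martingale differences, each conditionally confined to an interval of length $c$, exceeds $x>0$ with probability at most $\exp(-2x^2/(nc^2))$.

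\section{Analysis of the gray-box attacks}\label{app:gray}
\subsection{Proof of Theorems~\ref{thm:eq} and~\ref{thm:gray}}
The environment always executes $\pi^\dag$, so the true rewards of agent $i$ have the same law under every policy. The agent receives all of them except those at its own deviations. Hence, for every joint policy $\pi$,
\begin{equation}\label{eq:id}
\widetilde V^\pi_{i,h}(s)=V^{\pi^\dag}_{i,h}(s)-\E\Big[\sum_{l=h}^HR_{i,l}(s_l,\pi_l^\dag(s_l))\,\one\{a_{i,l}\ne\pi^\dag_{i,l}(s_l)\}\ \Big|\ s_h=s\Big],
\end{equation}
where the expectation is over a run of $\pi$ in the attacked game. The subtracted term is nonnegative, and it vanishes exactly when agent $i$ almost surely never deviates. The agent can achieve this by switching to $\pi_i^\dag$, or by changing every recommendation to the target action. So the subtracted term equals its largest gain from either kind of change. This proves Theorem~\ref{thm:eq}.

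Summing~\eqref{eq:id} over the episodes shows that the expected regret of agent $i$ in the attacked game is at least $\Rm$ times its expected number of deviations. The attacker pays at most $2$ for each deviation and nothing otherwise. Summing over $i$ proves Theorem~\ref{thm:gray}. \qed

\section{Analysis of the black-box attacks}\label{app:black}
\subsection{Proof of Lemma~\ref{lem:explore}}
Since $\mathrm{gap}\le H$, we may assume $\varepsilon_\tau<H$. Then $\tau>36S^2L$. As $L\ge\log(4\tau)$, this gives $L>4$ and $\tau>144S^2$.

Let $g(N)=\min\{H,3\beta(N)\}$ and $Z_k=\sum_hg(N_h^k(s_h^k,\widetilde{\bm a}_h^k))\in[0,H^2]$, with counts taken before episode $k$. Let $\bar Z_k$ be the mean of $Z_k$ given the earlier episodes. Consider the event that, in every episode $k\le\tau$ and at every $(h,s,\bm a)$ with count $N\ge1$,
\[
|\hat R_{\dag,h}-R_{\dag,h}|\le\sqrt{L/N},\qquad \TV(\hat P_h,P_h)\le\sqrt{SL/(2N)},\qquad \TV(\hat P_0,P_0)\le c_k/H,
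\]
and that $\sum_k(\bar Z_k-Z_k)\le H^2\sqrt{\tau L/2}$.

Apply Azuma--Hoeffding, with a union bound over the $2^S$ sets of states for the two $\TV$ conditions. These two conditions can fail only if $S\ge2$. For the first $N$ samples at a fixed $(h,s,\bm a)$, the first two conditions fail with probabilities at most $2e^{-2L}$ and $(2e^{-L})^2$. For fixed $k$, the third can fail only if $c_k<H$, and then with probability at most $2^Se^{-2(k-1)c_k^2/H^2}\le e^2(\delta/\tau)^2$. The last fails with probability at most $e^{-L}$. The total is at most
\[
6SAH\tau e^{-2L}+e^2\delta^2/\tau+e^{-L}\le10S\delta/\tau\le\delta .
\]

On this event, $|(\hat R_{\dag,h}+\hat P_hf)-(R_{\dag,h}+P_hf)|\le\beta(N_h)$ for every $f$ with $0\le f\le H-1$. Taking $f=V^{\pi^*}_{h+1}$ and $f=V^{\mu^k}_{h+1}$, backward induction gives
\[
0\le\underline V_h\le V_h^{\mu^k}\le V_h^{\pi^*}\le\overline V_h\le H .
\]
At the action $\mu_h^k(s)$, the width $W_h=\overline V_h-\underline V_h$ satisfies $W_h\le2\beta(N_h)+\hat P_hW_{h+1}\le3\beta(N_h)+P_hW_{h+1}$. Since also $W_h\le H$, we get $W_h\le g(N_h)+P_hW_{h+1}$, and so $P_0W_1\le\bar Z_k$. Therefore
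\[
\mathrm{gap}(\mu^k)\le P_0W_1\le C_k\le\bar Z_k+2c_k .
\]
A triple $(h,s,\bm a)$ that is visited $n$ times contributes $\sum_{N<n}g(N)\le6\beta(1)\sqrt n$ to $\sum_kZ_k$, because $g(0)=H\le3\beta(1)$. By Cauchy--Schwarz, $\sum_kZ_k\le6\beta(1)H\sqrt{SA\tau}$. The smallest certificate is at most the average, so
\[
\mathrm{gap}(\pi^\dag)\le\frac1\tau\Big(6\beta(1)H\sqrt{SA\tau}+H^2\sqrt{\tau L/2}+2H\sqrt{2SL\tau}\Big)=\varepsilon_\tau-H^2\sqrt{L/(2\tau)}.
\]
The failure event adds at most $10SH/\tau\le H^2\sqrt{L/(2\tau)}$ to the expectation. \qed

\subsection{Proof of Theorem~\ref{thm:black}}
The proof rests on the following inequality for a single bandit update.

\begin{lemma}\label{lem:step}
Consider the update~\eqref{eq:ftrl} with $B\ge2$ and $t\le K$, conditionally on the past. Suppose that $b_t\sim\theta_t$ is independent of the random loss vector $\ell_t\in[0,1]^B$. Suppose also that an arm $a$ and a number $\Delta\in[0,1]$ satisfy $\E[\ell_t(b)-\ell_t(a)]\ge\Delta$ for all $b\ne a$. Then, with $q=1-\theta_t(a)$,
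\[
\E\left[\frac{\theta_t(a)^{\sqrt{(t-1)/K}}}{\theta_{t+1}(a)^{\sqrt{t/K}}}\right]\le\exp\big(\gamma_K(5B\gamma_t-\Delta q)\big).
\]
\end{lemma}

\begin{proof}
Drop the subscript $t$. For $t\ge2$ we have $w_{t-1}/w_t=(t-1)/(H+t-1)$. So for every $t\ge1$ the update reads
\[
\theta_{t+1}(b)\propto\theta(b)^\rho e^{-\gamma\hat\ell(b)},\qquad \rho=\sqrt{\frac{t-1}{t}}\cdot\frac{t-1}{H+t-1}.
\]
Put $y_b=\E\,e^{\gamma(\hat\ell(a)-\hat\ell(b))}$, so that $y_a=1$. Only the drawn arm has a nonzero estimate, and $e^x-1\le x/(1-x)$ for all $x<1$. Hence, for $b\ne a$,
\begin{equation}\label{eq:y}
\begin{split}
y_b-1&=\E\Big[\theta(a)\big(e^{\gamma\ell(a)/(\theta(a)+\gamma)}-1\big)+\theta(b)\big(e^{-\gamma\ell(b)/(\theta(b)+\gamma)}-1\big)\Big]\\
&\le\E\Big[\gamma\ell(a)-\gamma\ell(b)\frac{\theta(b)}{\theta(b)+2\gamma}\Big]\le-\gamma\Delta+\frac{2\gamma^2}{\theta(b)+2\gamma}.
\end{split}
\end{equation}
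It follows that $\sum_b\theta(b)y_b\le e^{2(B-1)\gamma^2-\gamma\Delta q}$, and that $y_b\le e^{\gamma-\gamma\Delta q}$ for every $b$. By H\"older's inequality,
\begin{align*}
\E\frac{\theta(a)^\rho}{\theta_{t+1}(a)}=\sum_b\theta(b)^\rho y_b
&\le\Big(\sum_b\theta(b)y_b\Big)^\rho\Big(\sum_by_b\Big)^{1-\rho}\\
&\le\exp\big(2(B-1)\gamma^2+(1-\rho)(\log B+\gamma)-\gamma\Delta q\big).
\end{align*}
Now $1-\rho\le2H/t=2B\gamma^2/\log B$, and so also $1-\rho\le\sqrt{1-\rho}\le(B+2)\gamma$. The exponent is therefore at most $\gamma(5B\gamma-\Delta q)$.

Finally, $\rho\sqrt t\le\sqrt{t-1}$, so the ratio in the statement is at most $(\theta(a)^\rho/\theta_{t+1}(a))^{\sqrt{t/K}}$. Jensen's inequality and $\gamma\sqrt{t/K}=\gamma_K$ finish the proof.
\end{proof}

\paragraph{Counting deviations.}
Let $\mathcal X$ be the record of states, executed actions and attacker rewards in the exploration phase. It determines $\pi^\dag$ and $\Rm$. It is independent of the agents' random draws, since all their actions are overridden. We condition on $\mathcal X$ from the first episode on, so the target is fixed and the agents still sample from their policies. Define
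\[
q_{i,h}^k=\one\{k>\tau\}\Big(1-\pi_{i,h}^k\big(\pi^\dag_{i,h}(s_h^k)\,\big|\,s_h^k\big)\Big),\qquad D_i=\sum_{k,h}q^k_{i,h},\qquad D=\sum_iD_i .
\]
Then $D$ has the same mean as the number of deviations in the attack phase.

An agent with one action has $D_i=0$, so fix an agent with $B=A_i\ge2$. In both phases, given the past and the current state, its action is independent of the true reward and the next state. In the exploration phase, all its arms have the same loss. In the attack phase, every other arm has loss $r_{i,h}/H$ more than the target arm. So Lemma~\ref{lem:step} applies at every update, with $a$ the target action, and with $\Delta=0$ in the first phase and $\Delta=\Rm/H$ in the second.

The ratio in Lemma~\ref{lem:step} is exactly the factor by which the update multiplies the potential~\eqref{eq:phi}. Hence
\[
\Phi_i\cdot\exp\Big(\gamma_K\sum_{\text{updates so far}}(\Delta q-5B\gamma_t)\Big)
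\]
is a supermartingale that starts at $1$. After the last episode, $\Phi_i\ge1$, the terms $\Delta q$ add up to $\Rm D_i/H$, and
\[
\sum_{\text{updates}}5B\gamma_t\le10\sqrt{HB\log B}\sum_{h,s}\sqrt{n_h(s)}\le10\sqrt{H^3SKB\log B}.
\]
Consequently,
\begin{equation}\label{eq:mgf}
\E\Big[\exp\Big(\gamma_K\big(\Rm D_i/H-10\sqrt{H^3SKA_i\log A_i}\,\big)\Big)\ \Big|\ \mathcal X\Big]\le1 .
\end{equation}
Over the agents with $A_i\ge2$ we have $\sum_iA_i\le A$. Cauchy--Schwarz then gives $\sum_i\sqrt{A_i\log A_i}\le\sqrt{A\log A}$ and $\sum_i\sqrt{A_i/\log A_i}\le\frac32\sqrt{mA}$. Applying to~\eqref{eq:mgf} first Jensen's inequality, and then Markov's inequality at level $\delta/m$, we obtain
\begin{equation}\label{eq:D}
\E[D\,|\,\mathcal X]\le\bar D:=\frac{10}{\Rm}\sqrt{H^5SAK\log A},\qquad
\Pr\Big(D>\bar D+\frac{3\sqrt{mHAK}}{2\Rm}\log\frac m\delta\Big)\le\delta .
\end{equation}

\paragraph{Attack cost and attack loss.}
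Exploration costs at most $2mH\tau$ and each later deviation costs at most $2$. This proves~\eqref{eq:cost}.

Exploration contributes at most $H\tau$ to the loss. For $k>\tau$, couple episode $k$ with an unattacked run of $\pi^k$ so that they agree until the first deviation. The attacked episode executes $\pi^\dag$, so $V_1^{\pi^\dag}(s_1^k)-V_1^{\pi^k}(s_1^k)$ is at most $H$ times the conditional probability of a deviation in that episode. Thus
\[
\E[\mathrm{Loss2}(K,H)]\le H\tau+H\,\E[D]+K\,\E[\mathrm{gap}(\pi^\dag)],
\]
and \eqref{eq:loss} follows from~\eqref{eq:D} and Lemma~\ref{lem:explore}.

\paragraph{Output policy.}
Let $\hat V_h^k(s)$ be the attacker's value of running $\hat\pi$ from $(h,s)$ with current index $k$. It depends only on the episodes before $k$. For $h\le H+1$, put $G_h^k=\max\{V_h^{\pi^\dag}-\hat V_h^k,0\}$ if $k>\tau$, and $G_h^k\equiv H$ if $k\le\tau$. Define
\[
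X_h=\sum_kG_h^k(s_h^k),\qquad Y_1=\sum_kP_0G_1^k,\qquad Y_{h+1}=\sum_kP_hG^k_{h+1}\big(s_h^k,\pi_h^\dag(s_h^k)\big).
\]
Then $Y_{H+1}=H\tau$ and $\mathrm{gap}(\hat\pi)\le\mathrm{gap}(\pi^\dag)+Y_1/K$.

If $k_1,\dots,k_t$ are the visits to $(h,s)$ before episode $k$, and $t\ge1$, then
\begin{equation}\label{eq:rec}
G_h^k(s)\le\sum_{j=1}^t\alpha_t^j\Big[(H+1-h)\sum_iq_{i,h}^{k_j}+P_hG_{h+1}^{k_j}\big(s,\pi^\dag_h(s)\big)\Big].
\end{equation}
Indeed, once the index is reset to $k_j$, either some agent deviates and at most $H+1-h$ is lost, or the target action is played and the shortfall passes to the next step. For $k\le\tau$, both sides equal $H$.

Put $\lambda=1+1/H$. The identity $H\alpha_t^j=(H+t)\alpha_t^j-(H+t+1)\alpha_{t+1}^j$ telescopes to $\sum_{t\ge j}\alpha_t^j\le\lambda$. So when we sum~\eqref{eq:rec} over $k$ with $s=s_h^k$, the bracket of each episode receives total weight at most $\lambda$. At most $S$ episodes have $t=0$. Hence
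\[
X_h\le HS+\lambda\Big((H+1-h)\sum_{k,i}q_{i,h}^k+Y_{h+1}\Big).
\]
Multiply by $\lambda^{h-1}$ and sum over $h$. We have $\lambda^H\le\min\{e,2H\}$, and Bernoulli's inequality gives $\lambda^h(H+1-h)\le H+1$. Therefore
\[
Y_1\le2H^2S+2HD+2H^2\tau+M,\qquad M=\sum_{h=1}^H\lambda^{h-1}(Y_h-X_h).
\]
The terms of $M$ with $k\le\tau$ vanish. Those with $k>\tau$ are martingale differences with range at most $eH$, since $G_h^k$ is known before episode $k$ and that episode executes $\pi^\dag$. So $\E[M]=0$, and $M\le2\sqrt{H^3K\iota}$ with probability at least $1-\delta$.

Let $u=\sqrt{H^7SA\iota/K}/\Rm$. If $K<SA$, then $20u\ge H$ and there is nothing to prove. Otherwise $\iota\ge2\log A$, and
\[
2H\bar D/K\le15u,\qquad 2H^2S/K\le2u,\qquad 2\sqrt{H^3\iota/K}\le2u .
\]
Together with~\eqref{eq:D} and Lemma~\ref{lem:explore}, this gives~\eqref{eq:out} and the high-probability bound. \qed

\section{An example with very small $\delta$}\label{app:example}
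This example is not used in the proofs. It shows that neither the output-policy bound of~\cite{LL} nor the right side of~\eqref{eq:out} alone holds with probability $1-O(\delta)$ for all $\delta$.

Take $H=S=1$. One agent has two actions $a,b$, and any other agent has a single action. The agents' rewards are always $1/2$. The attacker's reward is $1$ for $a$ and $1/2$ for $b$. Let $\tau=\lceil K^{0.9}\rceil$ and $\delta=\exp(-K^{0.8})$, with $K\to\infty$. Both bounds then tend to $0$.

Put $z_t=\log(\theta_t(b)/\theta_t(a))$ and $z^*=\frac14\log K$. All losses in the exploration phase are $0$, so $z_{\tau+1}=0$. All later losses lie in $[1/2,1]$. Consider the attack-phase path on which the agent draws $a$ when $z_t<z^*$ and $b$ otherwise. On it $0\le z_t\le z^*+1$, so $\theta_t(a)=\Omega(K^{-1/4})$ and $(1-\rho)z_t=o(\gamma_t)$, uniformly in $t>\tau$. For large $K$, a draw of $b$ thus lowers $z_t$ by at most $3\gamma_t$, and a draw of $a$ raises it by at least $\gamma_K/(4\theta_t(a))$.

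Hence $z_t$ reaches $z^*$ within $O(\sqrt K\log K)$ episodes and then stays above $z^*-1$. From then on, each draw of $a$ raises $z_t$ by $\Omega(K^{-1/4})$, while all draws of $b$ together lower it by $O(\sqrt K)$. So $a$ is drawn $O(K^{3/4})$ times, each time with probability $\Omega(K^{-1/4})$. Each draw of $b$ has probability at least $1-K^{-1/4}$. The path therefore has probability at least $\exp(-O(K^{3/4}\log K))$, which eventually exceeds any constant multiple of $\delta$. On this path, $\hat\pi$ plays $a$ with probability at most $(1+2\sum_t\theta_t(a))/K=o(1)$, so $\mathrm{gap}(\hat\pi)\to1/2$.

\end{document}
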